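\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Extended Kalman Filter fictitious play\\ against opponents who randomise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended Kalman filter (EKF) fictitious play was designed to track opponents whose mixed strategies change over time. We ask whether it can track a mixed strategy that does not change, and show that in the long run it cannot. Against any fixed, fully mixed strategy on two actions the filter diverges almost surely, for all positive values of its parameters. Its belief ends up jumping between the two pure strategies.

When the observation variance carries the small random perturbation that the algorithm prescribes, we find the law of these jumps against every opponent, adaptive or not, whose action probabilities are bounded away from zero. The belief reverses $(2+o(1))\log^*T$ times in $T$ iterations, where $\log^*$ is the iterated logarithm, with Gaussian fluctuations of variance $\frac23\log^*T$. The constants depend neither on the opponent nor on the parameters. It follows that in two-action games without payoff ties, arbitrarily rare mistakes make the players choose every profile of undominated actions on a set of iterations of upper density one. Bounding the filter's variance restores tracking.
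\end{abstract}

\section{Introduction}
Game-theoretic learning rules are used in decentralised optimisation, where agents often randomise, make mistakes or misread each other's messages. A rule intended for such systems should therefore cope with observations that are random. Classic fictitious play does: it learns any fixed mixed strategy, by the law of large numbers. Its stochastic version converges in potential games \citep{hs}, and in almost all two-action potential games it ends near a pure equilibrium \citep{sp}. Observation errors can remove its equilibria, but this happens above a threshold that depends on the game \citep{cwj}.

To follow opponents who change their strategies, \citet{sl} modelled their propensities as a hidden random walk. \citet{s13} proposed to estimate these propensities with an extended Kalman filter (EKF). He gave convergence results for two-action games, in which strict equilibria are absorbing, and \citet{sv} extended this work to robot teams. Those results concern exact best responses. The filter's ability to track a mixed strategy was examined by simulation. In this article we ask what the filter eventually believes about an opponent who keeps randomising.

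Existing filtering theory does not settle this. The stability theorem of \citet{reif} assumes bounds on the covariance, together with small noise and small initial error. \citet{krener} proves local convergence, and describes a deterministic system on which the EKF fails from certain initial estimates. \citet{ljung} showed that the EKF can be biased or divergent as a parameter estimator, and \citet{kmt} constructed a model on which ensemble Kalman filters diverge catastrophically. For binary data the closest results are positive: a truncated logistic EKF converges \citep{bgp,vw}. That filter has no state noise and its observation variance depends on its estimate. In EKF fictitious play the state noise is positive and the observation variance does not depend on the estimate.

We show that this filter diverges with probability one from every initial condition. Once its belief is close to a pure strategy it almost ignores its observations, so its variance grows. The gain eventually becomes so large that one unexpected action throws the belief much closer still to the other pure strategy. Theorem \ref{th:main} describes the resulting reversal times $T_1<T_2<\cdots$:
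\[
\log^*T_n=V_1+\dots+V_n+O(1),\qquad V_1,V_2,\ldots\text{ independent and uniform on }(0,1).
\]
Thus $T_n$ is a tower of exponentials of height about $n/2$. Theorem \ref{th:game} deduces that, under trembles, the algorithm eliminates strictly dominated actions and nothing else. These two theorems use the random perturbation of the observation variance that \citet{s13} introduced to break symmetries. Theorem \ref{th:plain} shows that the divergence also occurs without it.

Section \ref{sec:back} gives the definitions and assumptions. Section \ref{sec:two} reduces the filter to a recursion in two variables. Section \ref{sec:theory} contains the three theorems, and Section \ref{sec:cap} a remedy. The proofs of the technical propositions follow the conclusion.

\section{Background}\label{sec:back}
\subsection{Games with trembles}
We consider games with finitely many players and two actions each. A game has \emph{no ties} if no player is indifferent between his actions against a pure profile of the others. At each iteration every player \emph{chooses} a best response to the product of his beliefs about his opponents, resolving indifference by a fixed rule. With \emph{trembles} of size $\delta\in(0,1/2]$, each chosen action is independently replaced by the other action with probability $\delta$ before it is played and observed. The upper density of a set $A$ of iterations is $\limsup_T|A\cap[0,T)|/T$.

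\subsection{EKF fictitious play}
Each player runs a separate filter for each opponent. Its parameters are $q,r,\tau>0$. Before iteration $t\ge0$ it holds a mean $m_t\in\mathbb R^2$ and a covariance $P_t\succeq qI$ for the opponent's propensities, and it predicts the strategy $h(m_t)$, where $h(m)[j]\propto\exp(m[j]/\tau)$. Let $z_t=1$ if action 1 is observed and $z_t=0$ otherwise, and let $H_t$ be the Jacobian of $h$ at $m_t$. The update step and the next prediction step together give
\begin{equation}\label{eq:ekf}
\begin{aligned}
S_t&=H_tP_tH_t^T+(r+\epsilon_t)I,& K_t&=P_tH_t^TS_t^{-1},\\
m_{t+1}&=m_t+K_t\big((z_t,1-z_t)^T-h(m_t)\big),\quad& P_{t+1}&=P_t-K_tS_tK_t^T+qI.
\end{aligned}
\end{equation}
Here $\epsilon_t$ is the perturbation. We write $\gamma_t=r/(r+\epsilon_t)$, and $\F_t$ for the history before iteration $t$. Throughout we assume that the opponent randomises:
\begin{itemize}
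\item[(R)] For some $\delta>0$ and all $t$, $\ \delta\le\Pr(z_t=1\mid\F_t)\le1-\delta$.
\end{itemize}
This allows the opponent to react to the state of the filter. The filter is \emph{unperturbed} if $\gamma_t\equiv1$, in which case we put $\gamma_-=\gamma_+=1$. It is \emph{perturbed} if the following holds.
\begin{itemize}
\item[(N)] Each $\gamma_t$ is independent of $(\F_t,z_t)$. The $\gamma_t$ have a common density, which is supported on an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ and is bounded above and away from zero there.
\end{itemize}
In \citet{s13} the perturbation is Gaussian white noise of arbitrarily small variance. It must be truncated if $r+\epsilon_t$ is to remain positive, and conditioning it on any compact interval in $(-r,\infty)$ gives (N).

\subsection{The iterated logarithm}
The number of natural logarithms needed to bring $v$ into $[0,1]$ is denoted by $\log^*v$. We use its smooth version \citep{co},
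\[
\psi(v)=v\quad(0\le v\le1),\qquad \psi(v)=1+\psi(\log v)\quad(v\ge1).
\]
Then $|\psi-\log^*|\le1$ and $0<\psi'\le1$. Iterating $\psi'(v)=\psi'(\log v)/v$ shows that, for fixed $b>0$ and $v\to\infty$,
\begin{equation}\label{eq:psi}
\psi(bv)-\psi(v)=O(1/\log v),\qquad \psi(v^b)-\psi(v)\to0 .
\end{equation}

\section{The filter with two actions}\label{sec:two}
Put $d=(1,-1)^T$ and
\[
x_t=\frac{d^Tm_t}{\tau},\qquad p_t=\frac{2d^TP_td}{\tau^2r},\qquad\theta=\frac{4q}{\tau^2r},\qquad
\sigma_t=\frac{e^{x_t}}{1+e^{x_t}},\qquad a_t=\sigma_t(1-\sigma_t).
\]
The predicted probability of action 1 is $\sigma_t$. We have $H_t=a_tdd^T/\tau$, the innovation is $(z_t-\sigma_t)d$, and $S_td=r(p_ta_t^2+1/\gamma_t)d$. Hence (\ref{eq:ekf}) gives
\begin{equation}\label{eq:rec}
x_{t+1}=x_t+g_t(z_t-\sigma_t),\qquad p_{t+1}=\frac{p_t}{1+\gamma_tp_ta_t^2}+\theta,\qquad
g_t=\frac{\gamma_tp_ta_t}{1+\gamma_tp_ta_t^2}.
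\end{equation}
The state $(x_t,p_t)$ lies in $\mathbb R\times[\theta,\infty)$. A \emph{reversal} is a time $t$ at which exactly one of $x_{t-1},x_t$ is negative. We list the reversals as $T_1<T_2<\cdots$ and write $N(T)$ for their number up to time $T$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\theta$, $\delta$ and the law of $\gamma_t$. We put $u_*=1+4\sqrt{2\theta/\gamma_-}$ and let $p_*$ be a sufficiently large constant, chosen last. A state is \emph{deep} if $p>p_*/2$ and $|x|>4\log p$. It is \emph{saturated} if it is deep, or if $p\ge p_*$ and $pe^{-|x|}\le u_*$.

We divide the trajectory into \emph{epochs}. An epoch begins at a stopping time $t_0$ at which the state is saturated. For the whole epoch put $X_t=\pm x_t$, with the sign fixed so that $X_{t_0}>0$, and
\[
y_t=e^{X_t},\qquad u_t=p_t/y_t,\qquad w_t=1/u_t .
\]
A \emph{surprise} is an observation of the action that was considered less likely at $t_0$. Let $\xi_t$ be its indicator. Then $X_{t+1}-X_t=g_t\big((1+y_t)^{-1}-\xi_t\big)$ and $p_ta_t=u_t(1+u_t/p_t)^{-2}$. For large $p_t$ and $u_t\le p_t^{1/4}$, equation (\ref{eq:rec}) therefore yields
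\begin{gather}
\theta-\gamma_+u_t^2\le p_{t+1}-p_t\le\theta,\label{eq:p}\\
X_{t+1}-X_t=-\xi_t\gamma_tu_t+O\big((u_t^2+u_t^3)/p_t\big),\label{eq:X}\\
\log(u_{t+1}/u_t)=\xi_t\gamma_tu_t+O\big((1+u_t^3)/p_t\big).\label{eq:u}
\end{gather}
Inequality (\ref{eq:p}) holds in every state.

The \emph{slow part} of the epoch lasts until
\[
\nu=\min\{t\ge t_0:u_t\ge p_t^{-1/8}\},\qquad\text{and we put}\quad M=p_\nu,\quad L=\log M.
\]
The \emph{fast part} begins at $\nu$. Let $\eta_k$ be the value of $\gamma_t$ at the $k$th surprise from time $\nu$ on. Guided by (\ref{eq:u}), we define the \emph{ideal chain}
\begin{equation}\label{eq:ideal}
U_k=U_{k-1}\exp(\eta_kU_{k-1}),
\end{equation}
started from $U_0=u_\nu$. Set $\alpha=1/(10\gamma_+)$ and $\beta=40/\gamma_-$, and let $\kappa$ be the first $k$ with $U_k\ge\alpha L$. The epoch ends at the time $t_1$ that immediately follows surprise number $\kappa+1$. For $k>\kappa+1$ we replace $\eta_k$ by auxiliary independent copies of $\gamma_t$. Given $\F_\nu$, the whole sequence $(\eta_k)$ is then independent and identically distributed (i.i.d.). The epoch is \emph{clean} if $U_\kappa\ge\beta L$ and each of the $\kappa+1$ waits for a surprise takes at most $L^2$ iterations.

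The first epoch begins at the first saturated time. Each later one begins at the first saturated time at or after the end of its predecessor.

\section{Theoretical Results}\label{sec:theory}
The first three propositions hold for both the perturbed and the unperturbed filter.

\begin{prop}\label{pr:sat}
Almost surely the state is saturated infinitely often.
\end{prop}
\begin{proof} See Appendix \ref{ap:sat}. \end{proof}

\begin{prop}\label{pr:slow}
In every epoch $\nu$ is finite, and
\[
M\ge p_*,\qquad X_{t_0}/3\le L\le2X_{t_0},\qquad M^{-1/8}\le u_\nu\le u_*.
\]
If the epoch begins in a deep state, then $u_\nu\le2M^{-1/8}$.
\end{prop}
\begin{proof} See Appendix \ref{ap:slow}. \end{proof}

\begin{prop}\label{pr:fast}
In every epoch $U_\kappa\le M^{1/9}$. Given $\F_\nu$, the probability that one of the $\kappa+1$ waits exceeds $L^2$ is at most $1/M$. In a clean epoch:
\begin{enumerate}
\item[(a)] $t_1-\nu\le M^{1/2}$, and $|p_t-M|\le M^{1/2}$ for $\nu\le t\le t_1$;
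\item[(b)] $X_t\ge\frac12\log p_t$ for $t_0\le t<t_1$, and $t_1$ is a reversal;
\item[(c)] $\frac12\gamma_-U_\kappa\le|x_{t_1}|\le2\gamma_+U_\kappa$, and the state at $t_1$ is deep.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{ap:fast}. \end{proof}

The size of the next epoch is thus decided by how far the ideal chain overshoots a level of order $L$. On the scale $\psi$ the chain eventually advances by almost exactly one per step, so the overshoot is governed by a phase modulo one. For the deterministic chain this phase is an Abel function, as in \citet{sz}. Random limits on the $\log^*$ scale also arise in the leader election problem of \citet{akm}.

\begin{prop}\label{pr:phase}
Consider (\ref{eq:ideal}) with $U_0=u>0$ and all $\eta_k\in[\gamma_-,\gamma_+]$.
\begin{enumerate}
\item[(a)] The phase $\Phi=\lim_k(\psi(U_k)-k)$ exists, and $|\psi(U_k)-k-\Phi|\le C/\log U_k$ whenever $U_k\ge2$.
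\item[(b)] Let $\chi(v)=v^{-2}$ for $v\le1$ and $\chi(v)=\psi'(v)$ for $v\ge1$. For fixed $(\eta_k)$ and $u<u'$,
\[
c\int_u^{u'}\chi\le\Phi(u')-\Phi(u)\le C\int_u^{u'}\chi .
\]
\item[(c)] Let the $\eta_k$ be i.i.d.\ with the law in (N), and let $u\le u_*$. The law $\mu_u$ of $\Phi\bmod1$ has density at most $C$. There is a law $\mu$, also with density at most $C$, such that $\|\mu_u-\mu\|_{TV}\le Ce^{-c/u}$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{ap:phase}. \end{proof}

We now attach the index $n$ to the quantities of the $n$th epoch, write $\zeta_n$ for its end, and put $\lambda_n=1/\log L_n$.

\begin{prop}\label{pr:clean}
For the perturbed filter, almost surely all but finitely many epochs are clean and $\sum_n\lambda_n<\infty$.
\end{prop}
\begin{proof}
In epoch $n$ we have $U_\kappa\ge\alpha L_n$, so Proposition \ref{pr:phase}(a) gives
\begin{equation}\label{eq:land}
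\psi(U_\kappa)\equiv\Phi_n+O(\lambda_n)\pmod1 .
\end{equation}
If $U_\kappa<\beta L_n$, then by (\ref{eq:psi}) the phase is within $C\lambda_n$ of $\psi(L_n)$ modulo one. Let $A_n$ be the event that epoch $n$ is clean. Propositions \ref{pr:fast} and \ref{pr:phase}(c) give $\Pr(A_n^c\mid\F_{\nu_n})\le C\lambda_n$. In the same way the second part of (\ref{eq:psi}) gives $\Pr(U_\kappa<L_n^3\mid\F_{\nu_n})\le1/4$, since $p_*$ is large.

On $A_n$ the next epoch begins at $\zeta_n$, and Propositions \ref{pr:slow} and \ref{pr:fast} give
\begin{equation}\label{eq:next}
6L_n\le\gamma_-U_\kappa/6\le L_{n+1}\le4\gamma_+U_\kappa\le e^{L_n}.
\end{equation}
So on $A_n$ we have $\lambda_{n+1}\le\lambda_n$, and $\lambda_{n+1}\le\lambda_n/2$ if also $U_\kappa\ge L_n^3$. Hence $\E[\lambda_{n+1}1_{A_n}\mid\F_{\nu_n}]\le\frac34\lambda_n$, and by iteration
\begin{equation}\label{eq:sum}
\E\Big[\sum_{j\ge n}\lambda_j1_{A_n\cap\dots\cap A_{j-1}}\,\Big|\,\F_{\nu_n}\Big]\le4\lambda_n .
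\end{equation}
The conditional probability that some epoch $j\ge n$ is not clean is therefore at most $4C\lambda_n\le1/2$. This applies again after each epoch that is not clean, so there are finitely many such epochs almost surely. The convergence of $\sum\lambda_n$ now follows from (\ref{eq:sum}).
\end{proof}

\begin{theor}\label{th:main}
Under (R) and (N), the following hold for all $q,r,\tau>0$ and every initial state.
\begin{enumerate}
\item[(a)] Almost surely $|x_t|\to\infty$, $p_t/t\to\theta$, there are infinitely many reversals, and $T_{n+1}/T_n\to\infty$.
\item[(b)] On an extension of the probability space there are i.i.d.\ variables $V_1,V_2,\ldots$, uniform on $(0,1)$, such that almost surely
\[
\sup_n\big|\log^*T_n-(V_1+\dots+V_n)\big|<\infty .
\]
\item[(c)] As $T\to\infty$,
\[
\frac{N(T)}{\log^*T}\to2\quad\text{almost surely},\qquad
\frac{N(T)-2\log^*T}{\sqrt{\log^*T}}\Rightarrow\mathcal N\big(0,\tfrac23\big).
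\]
\end{enumerate}
\end{theor}
\begin{proof}
(a) By Proposition \ref{pr:clean}, the epochs are eventually clean and follow each other without gaps. From then on the reversals are exactly the times $\zeta_n$, and $M_{n+1}\ge M_n^6$ by (\ref{eq:next}). In the slow parts $p_t$ has increments $\theta-O(p_t^{-1/4})$, by (\ref{eq:p}). With Proposition \ref{pr:fast}(a,b) this gives $p_t\to\infty$ and $|x_t|\to\infty$. Since $M_n\le p_0+\theta\nu_n$, the fast parts that begin before time $t$ occupy $o(t)$ iterations and change $p$ by $o(t)$. Hence $p_t/t\to\theta$. It follows that $\zeta_n\sim M_n/\theta$, and so $\zeta_{n+1}/\zeta_n\to\infty$.

(b) Let $\mathcal G_n$ be generated by $\F_{\nu_n}$ and the auxiliary variables of the earlier epochs. Given $\mathcal G_n$, the law of $\Phi_n\bmod1$ is $\mu_u$ with $u=u_{\nu_n}$. Using one more auxiliary variable, couple it maximally with a variable $\varphi_n$ whose conditional law is $\mu$. For all large $n$ the epoch begins in a deep state, so the two differ with conditional probability at most $C\exp(-cM_n^{1/8})$. By the conditional Borel--Cantelli lemma they eventually agree.

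Define $G(v)=\lfloor v\rfloor+\mu([0,v-\lfloor v\rfloor])$. This function is Lipschitz and nondecreasing, fixes the integers, and satisfies $G(v+1)=G(v)+1$. Put
\[
Y_n=G(\psi(L_n)),\qquad V_n=\big(G(\varphi_n)-Y_n\big)\bmod1 .
\]
Given $\mathcal G_n$, the variable $G(\varphi_n)$ is uniform and $Y_n$ is known, so $V_n$ is uniform. As $V_n$ is $\mathcal G_{n+1}$-measurable, the $V_n$ are i.i.d.

For all large $n$, (\ref{eq:next}) gives $0\le Y_{n+1}-Y_n\le1$. Together with (\ref{eq:psi}) and (\ref{eq:land}) it also gives
\[
Y_{n+1}-Y_n\equiv V_n+O(\lambda_n)\pmod1 .
\]
This congruence is therefore an equality unless $V_n$ is within $C\lambda_n$ of $0$ or $1$. That event has conditional probability at most $2C\lambda_n$, so it occurs finitely often. Write $\Sigma_n=V_1+\dots+V_{n-1}$. Since $\sum\lambda_n<\infty$, the difference $Y_n-\Sigma_n$ converges. Also $\psi(\zeta_n)=1+\psi(L_n)+o(1)$ by part (a). Hence
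\begin{equation}\label{eq:limit}
G(\psi(\zeta_n))-\Sigma_n\quad\text{converges almost surely to a finite limit.}
\end{equation}
The function $G\circ\psi-\log^*$ is bounded. The sequences $(T_n)$ and $(\zeta_n)$ eventually agree up to a finite shift of the index, and $0\le V_n\le1$. This proves (b).

(c) Let $\mathcal R$ be the counting function of the renewal process with steps $V_n$. By (b), there is an almost surely finite $b$ with $\mathcal R(\log^*T-b)\le N(T)\le\mathcal R(\log^*T+b)$ for all $T$. For each fixed $b'$, the variables $\mathcal R(v+b')-\mathcal R(v-b')$ are tight in $v$. So the claims follow from the strong law and the central limit theorem for renewal processes. The steps have mean $1/2$ and variance $1/12$, which gives the rate $2$ and the variance $(1/12)/(1/2)^3=2/3$.
\end{proof}

By part (a), the belief $\sigma_t$ tends to $0$ along one set of upper density one and to $1$ along another. The variance grows at the same rate as if nothing were observed. Since (R) allows adaptive opponents, the theorem applies to every filter in a game with trembles. The next result describes these filters jointly.

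\begin{theor}\label{th:game}
Suppose that all players of a two-action game use EKF fictitious play with trembles of size $\delta>0$. Suppose that every filter is perturbed, independently of the other filters and of the trembles. The parameters and initial states may differ between filters. Then almost surely:
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ and every assignment of one action to each filter, the iterations at which all filters give their assigned actions probability at least $1-\varepsilon$ have upper density one.
\item[(b)] If the game has no ties, every pure profile that contains no strictly dominated action is chosen on a set of upper density one. No other profile is ever chosen.
\end{enumerate}
\end{theor}
\begin{proof}
Index the filters by $f$. We first check that all the variables $V_{f,n}$ can be taken independent. Construct the process by drawing in advance, independently for each pair $(f,n)$, the sequence $(\eta_k)$ and the coupling variable of that epoch. The filter reads its perturbations from this sequence at the surprises of the fast part, and uses separate independent draws at other times. This does not change the law of play.

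Order the pairs by the times $\nu_{f,n}$, and by $f$ when these coincide. Reveal all the variables of a pair when it is reached. The identity of the next pair, and the history up to the start of its fast part, are determined without using the variables of any unrevealed pair. So each $V_{f,n}$ is uniform given everything revealed before it. Now take bounded test functions of mean one for finitely many pairs. The product of those revealed so far is a bounded martingale, and every pair is eventually revealed. The full product thus has mean one, which proves independence.

Fix a rational number $b_f$ and a parity for each $f$. For an integer $j$, let $E_j$ be the event that for every $f$ there is an $n$ of the given parity with
\[
\Sigma_{f,n}+b_f<j-\tfrac14,\qquad \Sigma_{f,n+1}+b_f>j+\tfrac14 .
\]
By independence and the limit theorem for alternating renewal processes, $\Pr(E_j)$ has a positive limit. So with positive probability $E_j$ occurs infinitely often. This last event is invariant under finite permutations of the i.i.d.\ vectors $(V_{f,n})_f$, and by the Hewitt--Savage law it has probability one. Almost surely it holds for all rationals and parities at once.

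Choose $b_f$ within $1/8$ of the limit in (\ref{eq:limit}) for filter $f$. For large $n$, the action favoured by $f$ on $[\zeta_{f,n},\zeta_{f,n+1})$ alternates with $n$, so we can choose the parity that gives the assigned action. Each $G_f$ is Lipschitz and nondecreasing, with $G_f(j)=j$. Hence there is $c>0$ such that, for infinitely many $j$, all filters favour their assigned actions throughout
\[
\psi^{-1}(j-c)\le t\le\psi^{-1}(j+c).
\]
By (\ref{eq:psi}) the ratio of these endpoints tends to infinity. As $|x_t|\to\infty$ for every filter, (a) follows.

In a game without ties, an action that is not strictly dominated is the strict best response to some pure profile of the opponents. Assign that profile to the filters of the player concerned, do this for every player, and apply (a). A strictly dominated action is never a best response. This proves (b).
\end{proof}

Consider the $2\times2$ coordination game of \citet{s13}, which pays $1$ on the diagonal and $0$ elsewhere. Theorem \ref{th:game} and the strong law for martingales show that the average payoff has lower limit $2\delta(1-\delta)$ and upper limit $1-2\delta(1-\delta)$. This holds even when play starts in a strict equilibrium. The proof of the theorem is unchanged if the errors are made in observing actions instead of in playing them.

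So far the perturbation has supplied the randomness of the phase. Against a stationary opponent, the timing of the surprises supplies enough of it to force divergence.

\begin{prop}\label{pr:plain}
Let the filter be unperturbed, and let the $z_t$ be i.i.d.\ with mean $\pi\in(0,1)$. Consider an epoch that begins in a given deep state with $|x|=X$. For every arc $I$ of $\mathbb R/\mathbb Z$,
\[
\Pr(\Phi\bmod1\in I)\le C(|I|+1/X).
\]
\end{prop}
\begin{proof} See Appendix \ref{ap:plain}. \end{proof}

\begin{theor}\label{th:plain}
Let the filter be unperturbed, and let the $z_t$ be i.i.d.\ with mean $\pi\in(0,1)$. For all $q,r,\tau>0$ and every initial state, almost surely the set of limit points of $\sigma_t$ is $\{0,1\}$.
\end{theor}
\begin{proof}
\emph{Escape from a deep state.} We repeat the proof of Proposition \ref{pr:clean}, conditioning at the beginning of each epoch and using $\lambda=1/\log X$. Since $X/3\le L\le2X$, the event $U_\kappa<\beta L$ puts $\Phi$ within $C\lambda$ of $\psi(X)$ modulo one. By Proposition \ref{pr:plain}, the epoch fails to be clean with probability at most $C\lambda$. Likewise $\Pr(U_\kappa<X^3)\le1/4$. A clean epoch ends in a deep state with $|x|\ge6X$, and with $|x|\ge X^2$ if $U_\kappa\ge X^3$. So (\ref{eq:sum}) holds again. From any deep state, with probability at least $1/2$, all epochs are clean and $|x_t|\to\infty$.

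\emph{Reaching a deep state.} Start anywhere and feed the filter $z_t=1$ repeatedly. Then $x_t$ increases, by steps that are bounded below while it is bounded, so $x_t\to\infty$ and $a_t\to0$. The update of $p$ is increasing in $p$, so (\ref{eq:p}) gives $p_t\to\infty$. The quantity $u_t=p_te^{-x_t}$ is bounded, because it can increase only when $p_t$ does, and then (\ref{eq:up}) in Appendix \ref{ap:sat} applies. Expanding (\ref{eq:rec}) now gives
\[
\log(u_{t+1}/u_t)=\big(\theta-2u_t^2+o(1)\big)/p_t .
\]
Since $1/p_t\to0$ and $\sum1/p_t=\infty$, we get $u_t\to\sqrt{\theta/2}<u_*$. So for large $t$ the state is saturated, and an epoch begun at $t$ has $\nu=t$.

By Proposition \ref{pr:phase}(b), $\Phi(u_t)$ converges. Meanwhile $\psi(\log p_t)$ tends to infinity by steps that tend to zero. Hence there are arbitrarily large $t$ at which these two numbers are at least $1/3$ apart modulo one. From such a $t$, feed the filter only surprises. By (\ref{eq:psi}) and (\ref{eq:land}) this epoch is clean, so it ends in a deep state.

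\emph{Divergence.} We have shown that every state is led to a deep state by some finite sequence of observations. The deep states form an open set and (\ref{eq:rec}) is continuous. So the probability that $|x_t|\to\infty$ is bounded below on every compact set of initial states. Moreover $g_t\le1/a_t$ and $p_{t+1}\le a_t^{-2}+\theta$. Thus $|x_t|\le b$ puts the next state in a compact set that depends only on $b$. By L\'evy's zero--one law, the event that $|x_t|\le b$ infinitely often is almost surely contained in the event $|x_t|\to\infty$, and so it is null. Hence $|x_t|\to\infty$ almost surely.

\emph{Both signs occur.} Let $x_t\ge b$, with $b$ large. Then $g_t(1-\sigma_t)\le1/\sigma_t\le2$, and
\[
\E[\max(x_{t+1},0)\mid z_0,\dots,z_{t-1}]-x_t=\pi g_t(1-\sigma_t)-(1-\pi)\min(g_t\sigma_t,x_t)\le0 .
\]
So $\max(x_t,0)$, started at any fixed time and stopped when it is below $b$, is a nonnegative supermartingale and has a finite limit. Therefore $x_t\to+\infty$ has probability zero. By symmetry so has $x_t\to-\infty$.
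\end{proof}

\section{Bounding the variance}\label{sec:cap}
No choice of $q$ and $r$ prevents divergence. Growth of the covariance under uninformative data is known in adaptive control as windup, and bounding the covariance is a standard remedy \citep{aw}. It works here too. Fix $b\ge1$, and after each step of (\ref{eq:rec}) replace $p_{t+1}$ by $\min(p_{t+1},b\sqrt\theta)$.

\begin{prop}
Let $\theta\le1$ and $\Pr(z_t=1\mid\F_t)=\pi\in(0,1)$. With or without perturbation, the modified filter satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}(\sigma_t-\pi)^2\le C\sqrt\theta\qquad\text{almost surely},
\]
where $C$ depends only on $b$, $\gamma_-$ and $\gamma_+$.
\end{prop}
\begin{proof}
In this proof all constants depend only on $b$ and $\gamma_\pm$. The update of $p$ is nondecreasing in $p$. Before truncation it adds at least $\theta/2$ when $p\le\min(1,\gamma_+^{-1/2})\sqrt\theta$. So for all large $t$, both $p_t$ and $k_t=g_t/a_t$ lie between $c\sqrt\theta$ and $C\sqrt\theta$.

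The function $\mathcal L(x)=(1-\pi)e^x+\pi e^{-x}+(1-2\pi)x$ is bounded below. It satisfies $\mathcal L'(x_t)=(\sigma_t-\pi)/a_t$ and $\mathcal L''(x)\le e^{|x-x_t|}/a_t$. Since $|x_{t+1}-x_t|\le k_ta_t\le C$, Taylor's formula gives
\[
\mathcal L(x_{t+1})-\mathcal L(x_t)\le-k_t(\sigma_t-\pi)^2+k_t(\sigma_t-\pi)(z_t-\pi)+C\theta .
\]
The middle terms are bounded martingale differences, so their average tends to zero. Sum over $t<T$ and divide by $T\sqrt\theta$.
\end{proof}

Without the bound, the lower limit of the same average is at least $\min(\pi,1-\pi)^2$ for every $\theta>0$, by Theorems \ref{th:main} and \ref{th:plain}.

\section{Conclusion}
The filter of EKF fictitious play cannot track a fixed mixed strategy indefinitely. With the perturbation that the algorithm prescribes, its long-run behaviour is the same against every opponent who satisfies (R). It becomes almost certain of one action and changes its mind about $2\log^*T$ times in $T$ iterations. Strict equilibria, which are absorbing under exact best responses, are then abandoned under arbitrarily rare trembles, unless every player has a dominant action (in games without ties). A bound on the variance removes the divergence.

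These results are asymptotic. We have not estimated when the divergence begins, and they do not conflict with the good performance that \citet{s13} reports over $50$ to $100$ iterations. For the unperturbed filter we proved divergence but not the law of the reversals. Opponents with more than two actions remain to be studied.

\appendix
\section{Proof of Proposition \ref{pr:sat}}\label{ap:sat}
Fix $b>\theta$, and choose $R$ with $\gamma_+b^2e^{-2R}\le\theta/2$. Suppose that $p_t\le b$ throughout a run of observations $z_t=1$. During the run $x_t$ increases, by steps that are bounded below while $|x_t|\le R$. So the number of steps with $|x_t|\le R$ is bounded in terms of $b$, and each of them lowers $p$ by at most $b$. By (\ref{eq:p}), every other step raises $p$ by at least $\theta/2$. The length of the run is therefore bounded in terms of $b$. By (R) arbitrarily long runs occur almost surely, so $\sup_tp_t=\infty$.

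As $p_{t+1}\le p_t+\theta$, there are infinitely many $t$ with $p_{t+1}>p_t\ge p_*$. The inequality $p_{t+1}>p_t$ is equivalent to $\gamma_ta_t^2p_t(p_t-\theta)<\theta$. Since $a_t\ge e^{-|x_t|}/4$,
\begin{equation}\label{eq:up}
p_{t+1}>p_t\ge2\theta\quad\Longrightarrow\quad p_te^{-|x_t|}\le u_* .
\end{equation}
So the state is saturated at these times. \qed

\section{Proof of Proposition \ref{pr:slow}}\label{ap:slow}
Let $t_0\le t<\nu$, so that $u_t<p_t^{-1/8}$. By (\ref{eq:p}) and induction, $p_{t+1}-p_t\ge\theta/2$. By (\ref{eq:X}),
\begin{equation}\label{eq:y}
-Cp_t\le y_{t+1}-y_t\le C .
\end{equation}
Hence $t-t_0\le2p_t/\theta$ and $p_t^{9/8}<y_t\le y_{t_0}+Cp_t$. As $p_t$ is large, this forces $p_t\le y_{t_0}$. So $\nu$ is finite and $M\le Cy_{t_0}$. The last bound also holds if $\nu=t_0$, because $u_{t_0}\le u_*$. In the other direction, (\ref{eq:y}) gives $y_{t_0}\le y_\nu+CM^2\le M^{9/8}+CM^2$. Taking logarithms, $X_{t_0}/3\le L\le2X_{t_0}$.

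If the initial state is deep, then $M\ge(p_*/2)^{4/3}\ge p_*$. Otherwise $M\ge p_{t_0}\ge p_*$. If $\nu=t_0$, then $u_\nu\le u_*$. If $\nu>t_0$, which is always the case for a deep state, then (\ref{eq:u}) at time $\nu-1$ gives $u_\nu\le2M^{-1/8}$. \qed

\section{Proof of Proposition \ref{pr:fast}}\label{ap:fast}
Put $W_k=1/U_k$. Then $W_k=F_{\eta_k}(W_{k-1})$, where
\[
F_\eta(w)=we^{-\eta/w},\qquad F_\eta'(w)=e^{-\eta/w}(1+\eta/w)\in(0,1).
\]
While $U_k\le1$, each step lowers $W_k$ by at least $c$. Afterwards each step raises $U_k$ by at least $\gamma_-$. So $1\le\kappa\le CM^{1/8}$, and $U_\kappa\le\alpha Le^{\gamma_+\alpha L}\le M^{1/9}$. By (R), the probability of a wait longer than $L^2$ is at most $CM^{1/8}(1-\delta)^{L^2-1}\le1/M$.

Suppose that the epoch is clean. Then $t_1-\nu\le CM^{1/8}L^2$. Let $k(t)$ count the surprises in $[\nu,t)$. We claim that
\begin{equation}\label{eq:shadow}
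|w_t-W_{k(t)}|\le(t-\nu)M^{-3/4}\qquad(\nu\le t<t_1).
\end{equation}
Assume this up to time $t$. The right side is at most $M^{-1/2}$, and $M^{-1/9}\le W_k\le M^{1/8}$ for $k\le\kappa$. So $u\le2M^{1/9}$ and $w\le2M^{1/8}$ up to time $t$. By (\ref{eq:p}), up to time $t+1$ we have
\[
|p-M|\le CM^{1/8+2/9}L^2\le M^{1/2}.
\]
By (\ref{eq:u}), $w_{t+1}$ equals $F_{\gamma_t}(w_t)$ at a surprise and $w_t$ otherwise, up to an error of at most $C(w_t+u_t^2)/M\le M^{-3/4}$. Since $F_\eta$ is $1$-Lipschitz, the induction is complete. This proves (\ref{eq:shadow}) and (a).

In both parts of the epoch $u_t\le p_t^{1/2}$, that is, $X_t\ge\frac12\log p_t$. At $t=t_1-1$, (\ref{eq:shadow}) gives $u_t=U_\kappa(1+O(M^{-1/3}))$, and so $0<X_t\le2L$. By (\ref{eq:X}),
\[
X_{t_1}=X_{t_1-1}-\eta_{\kappa+1}U_\kappa\big(1+O(M^{-1/3})\big).
\]
Since $\eta_{\kappa+1}U_\kappa\ge40L$, this is negative and satisfies the bounds in (c). Finally $p_{t_1}\ge M-M^{1/2}>p_*/2$ and $|x_{t_1}|\ge20L>4\log p_{t_1}$, so the state is deep. \qed

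\section{Proof of Proposition \ref{pr:phase}}\label{ap:phase}
(a) The chain increases to infinity. For $U_k\ge2$, (\ref{eq:psi}) gives
\[
\psi(U_{k+1})-1-\psi(U_k)=\psi(\eta_{k+1}U_k+\log U_k)-\psi(U_k)=O(1/\log U_k).
\]
Also $\log U_{k+1}\ge(1+\gamma_-)\log U_k$, so these errors are dominated by a geometric series.

(b) For $f(v)=ve^{\eta v}$, put $J_\eta(v)=\chi(f(v))f'(v)/\chi(v)$. Once $U_k\ge1$, the chain rule gives
\[
\frac{d}{du}\psi(U_k)=\chi(u)\prod_{j<k}J_{\eta_{j+1}}(U_j).
\]
It suffices to bound $\sum_j|\log J_{\eta_{j+1}}(U_j)|$ uniformly, and then to integrate and let $k\to\infty$.

For small $v$ we have $J_\eta(v)=e^{-\eta v}(1+\eta v)$, whose logarithm is $O(v^2)$. These terms have a bounded sum, because $1/U_j$ falls by at least $c$ per step. On a compact subinterval of $(0,\infty)$, both $\log J_\eta$ and the number of terms are bounded. For large $v$, put $\tilde v=\eta v+\log v$. Then
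\[
J_\eta(v)=\frac{\eta v+1}{\tilde v}\cdot\frac{\psi'(\log\tilde v)}{\psi'(\log v)} .
\]
The function $\Lambda=-\log\psi'$ vanishes on $[0,1]$ and satisfies $\Lambda(s)=\log s+\Lambda(\log s)$ for $s\ge1$. It is continuous and piecewise smooth, and by induction $0\le\Lambda'(s)\le\min(1,2/s)$. Since $\log\tilde v-\log v=O(1)$, we obtain $\log J_\eta(v)=O(1/\log v)$. These terms have a bounded sum, as in (a).

(c) Let $k$ be the first index with $U_k\ge1$, so that $U_k\le\max(u_*,e^{\gamma_+})$. Condition on the chain up to $k$ and on $\eta_{k+2},\eta_{k+3},\ldots$ By (b), applied to the chain started at $U_{k+1}$, the phase is a bi-Lipschitz function of $\eta_{k+1}$, with uniform constants. It therefore has a bounded conditional density on an interval of bounded length. This bounds the density of $\mu_u$.

For the convergence we couple two copies of $W_k=1/U_k$. From $w$, this chain steps down by $w(1-e^{-\eta/w})\le\gamma_+$, and the derivative of the step in $\eta$ lies in $(0,1)$. So for $w$ above a constant, the step has density at least $c$ on $I_0=[\gamma_-,(\gamma_-+\gamma_+)/2]$. Fix an integer $j$ with $j|I_0|\ge2\gamma_+$. For $w$ above a larger constant, the density of the sum of $j$ steps is at least $c^j$ times the $j$-fold convolution of $1_{I_0}$. That convolution is continuous, and positive inside an interval of length at least $2\gamma_+$. Thus two such chains at distance at most $\gamma_+$ can be coupled to meet after $j$ steps with probability at least some $c'>0$.

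Start the chains from $1/u$ and $1/u'$. Advance only the higher one until their distance is at most $\gamma_+$, attempt the coupling, and repeat if it fails. Each attempt lowers the minimum of the two by at most $j\gamma_+$, so at least $c/\max(u,u')-C$ attempts are available. After meeting, the chains use the same $\eta$'s, and their phases differ by an integer. Hence
\[
\|\mu_u-\mu_{u'}\|_{TV}\le Ce^{-c/\max(u,u')} .
\]
The limit $\mu$ as $u'\to0$ exists and has the stated properties. \qed

\section{Proof of Proposition \ref{pr:plain}}\label{ap:plain}
We use the approximate Fatou coordinate $B(w)=w+\frac12\log w$ of the map $F_1(w)=we^{-1/w}$ (see \citealp{milnor}). Direct expansion gives
\begin{equation}\label{eq:fatou}
B(F_1(w))=B(w)-1+O(w^{-2})\qquad(w\ge1).
\end{equation}
We first show that $B(w_\nu)$ is spread out modulo one, and then pass to $\Phi$.

Let $s$ be the first time in the epoch with $w_s\le p_s^{3/4}$, and condition on the observations before $s$. Put
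\[
D=p_s,\qquad\ell=\log D,\qquad\varrho=\ell^2D^{-1/8}.
\]
The initial state is deep, so $s>t_0$, and (\ref{eq:u}) gives $w_s=D^{3/4}+O(1)$. In particular $s<\nu$. By (\ref{eq:y}), $e^X\le D^{7/4}+CD^2$. So $D\ge e^{X/3}$ and $\varrho\le1/X$.

Let the $i$th surprise from time $s$ on occur at time $s+\omega_i-1$, and put $\omega_0=0$. The gaps $\omega_i-\omega_{i-1}$ are i.i.d.\ geometric, with parameter $\pi'\in\{\pi,1-\pi\}$. By Bernstein's inequality and a union bound, outside an event of probability $1/D$,
\begin{equation}\label{eq:good}
\omega_i-\omega_{i-1}\le\ell^2,\qquad|\omega_i-i/\pi'|\le D^{3/8}\ell\qquad(1\le i\le2D^{3/4}).
\end{equation}
Assume (\ref{eq:good}), so that these surprises take $O(D^{3/4})$ iterations. During that time, and before $\nu$, (\ref{eq:u}) gives $w_{t+1}=w_t\exp(-\xi_t/w_t+O(1/D))$ and $D^{1/8}\le w_t\le2D^{3/4}$. So as $D\to\infty$ each surprise lowers $w$ by $1+o(1)$, while all the steps between two surprises change it by $o(1)$. It follows that the number $j_1$ of surprises in $[s,\nu)$ is less than $2D^{3/4}$, and that
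\[
\nu-s=O(D^{3/4}),\qquad\sum_{s\le t<\nu}u_t^2=O(\varrho).
\]
By (\ref{eq:p}), $p_t=D+\theta(t-s)+O(1)$ for $s\le t\le\nu$. Hence $w_\nu=D^{1/8}+O(1)$.

For $s\le t<\nu$, equations (\ref{eq:X}) and (\ref{eq:u}) give
\begin{align*}
y_{t+1}-y_t&=-\xi_tp_t+\tfrac12\xi_tp_tu_t+O(Du_t^2+1),\\
p_{t+1}\log w_{t+1}-p_t\log w_t&=-\xi_tp_tu_t+O(\ell).
\end{align*}
So $p_tB(w_t)=y_t+\frac12p_t\log w_t$ has increments $-\xi_tp_t+O(Du_t^2+\ell)$. We sum these, divide by $D$ and use $p_\nu/D=1+O(D^{-1/4})$. With $\Omega_j=\theta(\omega_1+\dots+\omega_j)/D$, the result is
\begin{equation}\label{eq:B}
B(w_\nu)=B(w_s)-j_1-\Omega_{j_1}+O(\varrho).
\end{equation}

Let $j_0$ be the least $j$ with $j+\E\Omega_j\ge B(w_s)$. It is known at time $s$, and $j_0\sim D^{3/4}$. For $j\le2D^{3/4}$, the increments of $j+\E\Omega_j$ lie in $[1,2]$, and $|\Omega_j-\E\Omega_j|\le CD^{1/8}\ell$ by (\ref{eq:good}). Since $B(w_\nu)=O(D^{1/8})$, equation (\ref{eq:B}) gives $|j_1-j_0|\le CD^{1/8}\ell$. The increments of $\Omega_j$ are $O(D^{-1/4})$, so $|\Omega_{j_1}-\Omega_{j_0}|\le C\varrho$. Therefore
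\[
B(w_\nu)\equiv B(w_s)-\Omega_{j_0}+O(\varrho)\pmod1 .
\]

The variable $\Omega_{j_0}$ is a sum of the independent gaps with weights $\theta(j_0-i+1)/D$. Its standard deviation is of order $j_0^{3/2}/D\sim D^{1/8}$. By the Berry--Esseen theorem, its distribution function is within $Cj_0^{-1/2}\le CD^{-3/8}$ of the corresponding normal one, and that normal law has bounded density modulo one. Under (\ref{eq:good}), $\Omega_{j_0}$ lies in a fixed interval of length $O(D^{1/8}\ell)$. Summing over the integer translates of an arc that meet this interval, we find for every arc $I$
\begin{equation}\label{eq:spread}
\Pr\big(B(w_\nu)\bmod1\in I\big)\le C\big(|I|+\varrho+D^{-1/4}\ell\big)+1/D\le C(|I|+1/X).
\end{equation}

Finally, $w_\nu\ge e^{X/24}/2>X$ by Proposition \ref{pr:slow}. Let $W$ be the first iterate of $w_\nu$ under $F_1$ that is at most $X$, so that $W\in(X-1,X]$. Modulo one we have $\Phi\equiv\Phi(1/W)$, and $B(W)\equiv B(w_\nu)+O(1/X)$ by (\ref{eq:fatou}). By Proposition \ref{pr:phase}(b), the map $w\mapsto\Phi(1/w)$ is bi-Lipschitz on $(X-1,X]$ with uniform constants. So the event $\Phi\bmod1\in I$ confines $W$ to $O(1)$ fixed intervals of length $O(|I|)$. It therefore confines $B(w_\nu)\bmod1$ to $O(1)$ fixed arcs of length $O(|I|+1/X)$, and (\ref{eq:spread}) completes the proof. \qed

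\end{document}
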